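\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\proj}[2]{#1|_{#2}}
\newcommand{\Afin}{A_{\textit{fin}}}
\newcommand{\Ainf}{A_{\textit{inf}}}
\newcommand{\Efin}{E_{\textit{fin}}}
\newcommand{\Einf}{E_{\textit{inf}}}

\title{A Short Proof of the Cutoff Theorem for Timed Systems with
Conjunctive Guards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Spalazzi and Spegni's cutoff theorem
for parameterized networks of timed automata with conjunctive guards. The
setting is theirs: initial states satisfy every guard and have no invariant,
infinite computations need not let time diverge, and a specification consists
of universal index quantifiers, one path quantifier and a metric temporal
formula. The proof uses one operation, the projection of a computation onto a
set of instances, and treats all templates at once. It needs no reduction to
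two templates, no product of templates and no stuttering equivalence. It also
allows several indices per template, and it covers two aspects of deadlock
that the original argument leaves out.
\end{abstract}

\section{Introduction}

A real-time protocol is usually meant to work for any number of participants,
whereas a model checker examines one system at a time. A \emph{cutoff} bridges
this gap by bounding the sizes that have to be examined. Spalazzi and Spegni
\cite{SS14} considered timed automaton templates $U_1,\dots,U_k$ that
synchronize through conjunctive guards. For universally indexed specifications
$\phi$ with one path quantifier, they gave an explicit vector $c$ such that
\[
\forall n\,.\,(U_1,\dots,U_k)^{n}\models\phi
\quad\textit{iff}\quad
\forall d\preceq c\,.\,(U_1,\dots,U_k)^{d}\models\phi .
\]
Their proof follows the plan of Emerson and Kahlon \cite{EK00}. A Monotonicity
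Lemma and a Bounding Lemma are proved for systems $(U_1,U_2)^{(1,n)}$, each in
two versions according to which template is observed. The Bounding Lemma
assembles a computation from local ones and checks its steps in thirteen
cases. A Truncation Lemma then regards groups of instances as single product
templates. The extension to more than two templates is left to the reader.

This work proves the same theorem from one observation. Both the guard of a
move and the condition for time to pass are conjunctions over the instances.
Hence a computation remains a computation when any set of instances is
forgotten. What has to be checked is only that it remains infinite or
deadlocked, and a few \emph{witness} instances ensure this. The witnesses do
not depend on the formula, and they are chosen for all templates together.
The observed instances then have exactly the same computations in the large
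system and in the small one. This removes the Truncation Lemma, the two
versions of each lemma, the case analysis on steps and the use of stuttering.
The whole proof takes about a page of Sect.~\ref{sec:cutoff} and invokes no
earlier result.

\section{Related Work}

\textbf{Cutoffs for Guarded Protocols.}
The combinatorial ingredients used here come from the untimed case. Emerson and
Kahlon \cite{EK00} introduced the ideas of leaving additional processes in
their initial state, of keeping one process that moves forever, and of keeping
two processes per state to preserve a deadlock. Au{\ss}erlechner, Jacobs and
Khalimov \cite{AJK16} state explicitly that a subset of the local runs of a
conjunctive system can be executed on its own, and they leave the initial state
out of the count for deadlocks. They also point out that deadlocks need a
monotonicity argument of their own, and our Lifting Lemma, where the added
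instances are released after a deadlock, is a timed counterpart of that
argument. Jacobs and Sakr \cite{JS18} lower the deadlock cutoff by inspecting
the guards. These two papers work with systems $(A,B)^{(1,n)}$; for more
templates, \cite{AJK16} refers to the generalization in \cite{EK00}.

\smallskip\noindent
\textbf{Parameterized Networks of Timed Automata.}
The theorem proved here is due to Spalazzi and Spegni \cite{SS14}. Their later
article \cite{SS20} also treats disjunctive guards. We could not consult that
article, so our comparisons refer to the extended version of \cite{SS14}.
Andr\'e, Eichler, Jacobs and Karra \cite{AEJK24} study disjunctive timed
networks and define a cutoff by an equality of projected languages. We prove
an equality of the same form.

Our contribution is to arrange these ingredients so that no intermediate
reduction is needed, and to add the witness that a timed deadlock requires: an
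instance that stops time.

\section{Parameterized Networks of Timed Automata}

We use the Parameterized Networks of Timed Automata (PNTA) of \cite{SS14}, with
two changes of notation. A conjunctive guard is written as the set of states
that it allows the other instances to occupy, and a network is identified with
its set of instances.

\begin{definition}[\bf Templates with Conjunctive Guards]
For $l\in[1,k]$, the template $U_l$ has a finite set of states $S_l$, an
initial state $\hat s_l\in S_l$, finitely many clocks, a clock constraint
$I(s)$ for each state $s$, called its invariant, and finitely many transitions
$(s,g,r,\gamma,s')$. Here $s,s'\in S_l$, $g$ is a clock constraint, $r$ is a
set of clocks, and $\gamma\subseteq S_1\cup\dots\cup S_k$ is the guard. The
sets $S_l$ are disjoint, and $|U_l|=|S_l|$. Every initial state belongs to
every guard and has invariant $\top$.
\end{definition}

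An \emph{instance} of $U_l$ is a pair $(l,i)$ with $i\geq1$. A \emph{network}
is a finite set $P$ of instances, and $P_l$ is the set of its instances of
$U_l$. For $n=(n_1,\dots,n_k)$, the system $(U_1,\dots,U_k)^n$ is the network
\[
P(n)=\{(l,i) : l\in[1,k],\ 1\leq i\leq n_l\}.
\]
The order $\preceq$ and the minimum of vectors are taken componentwise.

\begin{definition}[\bf Configurations and Steps]
A configuration of $P$ gives each $p\in P$ a state $s_p$ and a valuation $u_p$
of its own clocks, with $u_p\models I(s_p)$. In the initial configuration all
states are initial and all clocks are $0$. There are two sorts of step.
\begin{itemize}
\item A \emph{delay} $\delta>0$ adds $\delta$ to every clock. It is enabled iff
every $p\in P$ \emph{admits} it, that is, $u_p+\delta'\models I(s_p)$ for all
$\delta'\in[0,\delta]$.
\item A \emph{move} of $p$ along a transition $(s,g,r,\gamma,s')$ of its
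template replaces $(s_p,u_p)$ by $(s',u_p[r\mapsto0])$ and changes nothing
else. It is enabled iff
\begin{itemize}
\item[(a)] $s_p=s$, $u_p\models g$ and $u_p[r\mapsto0]\models I(s')$; and
\item[(b)] $s_q\in\gamma$ for every $q\in P\setminus\{p\}$.
\end{itemize}
\end{itemize}
\end{definition}

\begin{definition}[\bf Timed Computation]
A computation of $P$ is a finite or infinite sequence of successively enabled
steps from the initial configuration. It is \emph{deadlocked} if it is finite
and its last configuration enables no step. It is \emph{maximal} if it is
infinite or deadlocked.
\end{definition}

We call \emph{finite}, \emph{infinite} and \emph{maximal} the three
\emph{kinds} of computation. Every computation extends to a maximal one, by
taking enabled steps for as long as there are any. The \emph{duration} of a
computation is the sum of its delays. As in the classification of computations
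in \cite[Sect.~3]{SS14}, ``infinite'' refers to the number of steps, so an
infinite computation may have finite duration.

\begin{definition}[\bf Projection]
Let $x$ be a computation of $P$ and let $K\subseteq P$. The projection
$\proj xK$ is obtained by forgetting the instances outside $K$ and deleting
their moves. All delays are kept.
\end{definition}

A deleted move changes nothing in $K$. A remaining step stays enabled, because
its enabling condition only loses the conjuncts about $P\setminus K$. Therefore
\begin{equation}\label{eq:proj}
\proj xK \text{ is a computation of } K .
\end{equation}
Clearly $\proj{(\proj xK)}O=\proj xO$ for $O\subseteq K$.

\section{The Specifications}

\begin{definition}[\bf Indexed Specification]\label{def:spec}
Let $i_1,\dots,i_h$ be index variables, each ranging over the instances of a
fixed template. A specification is a formula
$\phi=\bigwedge_{i_1,\dots,i_h}Q\,\Phi$, where
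$Q\in\{A,\Ainf,\Afin,E,\Einf,\Efin\}$ and
\[
\Phi ::= \top \mid s(i_j) \mid \neg\Phi \mid \Phi\wedge\Phi \mid
\Phi\;\mathcal U_{\sim\theta}\;\Phi ,
\]
with $s$ a state, ${\sim}\in\{<,\leq,=,\geq,>\}$ and
$\theta\in\mathbb Q^{\geq0}$. The variables may be required to take distinct
values. We write $m_l$ for the number of variables that range over $U_l$.
\end{definition}

A network satisfies $\phi$ if it satisfies $Q\,\Phi$ under every assignment of
instances to the variables. The quantifiers $A$ and $E$ range, universally and
existentially, over maximal computations. Likewise $\Ainf,\Einf$ range over
infinite computations and $\Afin,\Efin$ over finite ones.

The formula $\Phi$ is evaluated in continuous time on the \emph{s-path} of a
computation. If the $v$-th configuration is reached at time $t_v$, the s-path
has the states of that configuration throughout $[t_v,t_{v+1})$. The atom
$s(i_j)$ holds when the instance assigned to $i_j$ is in state $s$, and
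$\mathcal U_{\sim\theta}$ is the metric until. We need only one property of
this semantics. If $O$ contains the instances assigned to the variables, then
\begin{equation}\label{eq:obs}
\text{the truth of $\Phi$ on $x$ depends only on } \proj xO .
\end{equation}
Indeed, $\proj xO$ keeps every delay and every move of $O$. It therefore has
the same duration as $x$ and gives the instances of $O$ the same states at all
times.

For a computation of finite duration $T$, this description, like the one in
\cite{SS14}, fixes the s-path only on $[0,T)$.\footnote{In \cite{SS14} finite
computations are also described as those that are deadlocked or are prefixes of
infinite ones. This gives the same s-paths on $[0,T)$. Extend a finite
computation by moves, stopping as soon as a delay is enabled or a deadlock is
reached. A deadlock has the same s-path. Otherwise either the moves go on
forever, or some delay $\delta$ is enabled and we can continue with
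$\delta/2,\delta/4,\dots$; so the computation is a prefix of an infinite one.}
One may stop there, include the instant $T$, or let each instance that stops
moving keep its last state forever. Our proof applies to every convention that
satisfies~\eqref{eq:obs}.

\section{The Cutoff Theorem and Its Proof}\label{sec:cutoff}

To each kind of computation we attach the numbers
\[
e_l=\begin{cases}
0 & \text{for finite computations } (\Afin,\Efin),\\
1 & \text{for infinite computations } (\Ainf,\Einf),\\
2|U_l|-1 & \text{for maximal computations } (A,E).
\end{cases}
\]

\begin{theorem}[\bf Conjunctive Cutoff Theorem]\label{thm:main}
Let $U_1,\dots,U_k$ be templates with conjunctive guards, and let $\phi$ be a
specification as in Def.~\ref{def:spec}. Take the numbers $e_l$ of its path
quantifier, and let $c_l\geq\max(1,m_l+e_l)$ for all $l$. Then, for every $n$,
\begin{equation}\label{eq:strong}
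P(n)\models\phi\quad\textit{iff}\quad P(\min(n,c))\models\phi .
\end{equation}
Consequently, whether sizes start from $0$ or from $1$,
\begin{equation}\label{eq:cutoff}
\forall n\,.\,P(n)\models\phi\quad\textit{iff}\quad
\forall d\preceq c\,.\,P(d)\models\phi .
\end{equation}
\end{theorem}

The theorem of \cite{SS14} is \eqref{eq:cutoff} with at most one index per
template, so $m_l\in\{0,1\}$. Its cutoffs for the three kinds are $1$, $m_l+1$
and $m_l+2|U_l|$, and all of them meet the hypothesis.

The proof has two steps, neither of which mentions the formula. The
\emph{Lifting Lemma} passes from a network to a larger one, and the
\emph{Witness Lemma} passes to a smaller one. In both, $\kappa$ is any of the
three kinds.

\begin{lemma}[\bf Lifting Lemma]
Let $K\subseteq P$. Every computation $y$ of $K$ of kind $\kappa$ is the
projection of a computation of $P$ of kind $\kappa$.
\end{lemma}

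\begin{proof}
Perform the steps of $y$ in $P$. The instances outside $K$ stay in their
initial states, where they admit every delay and satisfy every guard. This
gives a computation $x$ of the same length as $y$, with $\proj xK=y$. We are
done unless $\kappa$ is ``maximal'' and $y$ is deadlocked. In that case, extend
$x$ to a maximal computation $x'$. By \eqref{eq:proj}, $\proj{x'}K$ is a
computation of $K$ that extends $y$. Since $y$ has no proper extension,
$\proj{x'}K=y$. \qed
\end{proof}

\begin{lemma}[\bf Witness Lemma]
Let $x$ be a computation of $P$ of kind $\kappa$. There is a set
$W\subseteq P$, with $|W_l|\leq e_l$ for all $l$, such that $\proj xK$ has kind
$\kappa$ whenever $W\subseteq K\subseteq P$.
\end{lemma}

\begin{proof}
If $\kappa$ is ``finite'', take $W=\emptyset$. If $x$ is infinite, let $W$
consist of one instance that moves infinitely often. If there is none, then $x$
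has infinitely many delays, and $W=\emptyset$ will do.

It remains to treat a deadlocked $x$, with $\kappa$ ``maximal''. Consider its
last configuration. Some instance $w$ admits no delay, since otherwise a small
enough delay would be admitted by all. Let $W$ consist of $w$ and, for each
non-initial state, two of the instances in that state (all of them if there are
fewer). Then $|W_l|\leq 1+2(|U_l|-1)=e_l$.

Let $W\subseteq K\subseteq P$. No delay is enabled at the end of $\proj xK$,
because $w\in K$. Consider a move of $p\in K$ with guard $\gamma$. It is
disabled in $P$. If (a) fails in $P$, it also fails in $K$. Otherwise some
$q\neq p$ is in a state $s\notin\gamma$, and such a state is not initial. Now
$W$ contains either $q$ or two instances in state $s$. In both cases $K$ has an
instance other than $p$ in state $s$, so (b) fails in $K$. Hence $\proj xK$ is
deadlocked. \qed
\end{proof}

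\begin{proof}[of Theorem~\ref{thm:main}]
Put $d=\min(n,c)$ and $O=P(\min(n,m))$, where $m=(m_1,\dots,m_k)$. Then
$O\subseteq P(d)\subseteq P(n)$. The instances of a template are
interchangeable, so in both $P(d)$ and $P(n)$ it suffices to consider
assignments with values in $O$. Let $\kappa$ be the kind over which $Q$ ranges,
and put
\[
X(P)=\{\proj xO : x\text{ is a computation of $P$ of kind }\kappa\}.
\]
By \eqref{eq:obs}, statement \eqref{eq:strong} follows once we show
$X(P(d))=X(P(n))$.

The inclusion $\subseteq$ holds by the Lifting Lemma. Conversely, let $x$ be a
computation of $P(n)$ of kind $\kappa$, and take $W$ from the Witness Lemma.
The set $O\cup W$ has at most $\min(n_l,m_l+e_l)\leq d_l$ instances of $U_l$.
Enlarge it to a set $K\subseteq P(n)$ with $|K_l|=d_l$ for all $l$. Then
$\proj xK$ has kind $\kappa$, so $\proj xO\in X(K)$. Renaming the instances
outside $O$ turns $K$ into $P(d)$, so $X(K)=X(P(d))$.

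Finally, \eqref{eq:strong} implies \eqref{eq:cutoff}, because
$\min(n,c)\preceq c$ and $\min(n,c)$ has positive entries whenever $n$ does.
\qed
\end{proof}

The proof is now complete. The following remarks concern the role of the
definitions and are not used above.

\begin{remark}[\bf Deadlocks]
Two steps above are absent from the argument in \cite{SS14}: the extension to
$x'$ and the witness $w$. To see their purpose, let $U_1$ have a single
transition $\hat s_1\to a$, which is always enabled and resets a clock $z$, and
let $I(a)=(z\leq0)$. One instance deadlocks in $a$. After an idle second
instance is added, the computation is no longer maximal and must be extended.
Next, add instead an observed instance of a template without transitions. The
network deadlocks although no guard is false. Keeping only the observed
instance and those that falsify guards would lose this deadlock.
\end{remark}

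\begin{remark}[\bf Half-open s-paths]
Suppose that $\Phi$ is evaluated only on $[0,T)$, and that computations of
duration $T=0$, whose s-path is then empty, are disregarded. Under this
convention Theorem~\ref{thm:main} holds with $e_l=0$ for all six quantifiers.
In a finite computation of $O$ of positive duration, replace the last delay
$\delta$ and everything after it by the delays $\delta/2,\delta/4,\dots$. The
result is infinite and has the same s-path. By the Lifting Lemma and
\eqref{eq:proj}, the infinite computations of any $P\supseteq O$ therefore
induce on $O$ exactly the s-paths of all computations of $O$ of positive
duration. So do the maximal ones, and this set does not depend on $P$. For
finite computations $e_l$ is already $0$.
\end{remark}

\begin{remark}[\bf Time divergence]\label{rem:div}
Suppose that ``infinite'' is redefined to mean ``of infinite duration'', also
in the definition of ``maximal''. Projection and the addition of idle instances
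preserve duration. Hence the Witness Lemma remains true, and so does the
Lifting Lemma for the finite and infinite kinds. For $Q=A$, statement
\eqref{eq:cutoff} needs only $X(P(n))\subseteq X(P(d))$, which does not use
lifting. Thus \eqref{eq:cutoff} still holds for every quantifier other than $E$.

For $E$ it becomes false. Take one template with states $\hat s,a,b$, clocks
$z_1,z_2$, and $I(a)=I(b)=(z_1\leq7)$. It has an always enabled loop on
$\hat s$, a transition $\hat s\to a$ with guard $\{\hat s,b\}$ that resets
$z_2$, and a transition $a\to b$ that requires only $z_2\geq1$. The clock $z_1$
is never reset. Let $\phi=\bigwedge_iE\,(\top\;\mathcal U_{\geq0}\;a(i))$, for
which the cutoff of \cite{SS14} is $7$. For $1\leq n\leq7$ the instances can
pass through $a$ in turn and deadlock in $b$ at time $7$, so $\phi$ holds. For
$n=9$, a computation that visits $a$ has duration at most $7$, so it would have
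to be deadlocked. Because of the loop, all nine instances must then have
entered $a$. This is impossible, since the entries are at least one time unit
apart.
\end{remark}

\section{Case Study}

In \cite[Sect.~6]{SS14}, Fischer's protocol is modelled by a conjunctive
template with four states and checked with cutoff $9$. The mutual exclusion
property has the form
\[
\textstyle\bigwedge_{i\neq j}A\,\mathcal G\,
\neg(\textit{cs}(i)\wedge\textit{cs}(j)),
\]
where $\mathcal G$ is the derived operator ``always''. It has two indices over
the same template, whereas the lemmas of \cite{SS14} observe a single instance.
Theorem~\ref{thm:main} applies with $m_1=2$ and gives $2+(2\cdot4-1)=9$, which
justifies the value used there. For the two single-index properties of that
study it gives $8$. If mutual exclusion is stated with $\Afin$, the cutoff
is~$2$.

\section{Conclusions}

The cutoff theorem for PNTA with conjunctive guards follows from two facts
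about projection. A computation of a subnetwork lifts to a computation of the
same kind, and a computation keeps its kind on every subnetwork that contains a
bounded set of witnesses. The cutoff counts the observed instances and the
witnesses. Clocks add only one element to the argument, the instance that stops
time in a deadlock. For the quantifier $E$, the theorem depends on admitting
infinite computations of finite duration, as Remark~\ref{rem:div} shows.

\end{document}
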